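# A Short Proof of the Corrected Oracle Theorem for Fused Adaptive Lasso Quantile Estimation

Claude

*Autonomous unpublished manuscript*

Sun, Wang, and Fuentes (2016) stated that their fused adaptive Lasso quantile estimator is selection consistent, converges at the oracle rate, and is asymptotically normal. One of their two limits on the tuning parameter is printed in the wrong direction, and we show that it must be corrected. This article gives a short proof of all three properties after that correction, with the number of nonzero coefficients allowed to grow. We assume independent errors with regular densities, a well-conditioned active design, moderate design entries, separated coefficients, and the initial-estimator rate required in the original definition. The proof applies Bernstein's inequality at each vertex of a linear program and uses no empirical process theory. The original assumption list is in a supplement that was not available to us, so our conditions are stated in full.

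KEY WORDS: Basic solution; Bernstein's inequality; Fused adaptive Lasso; Oracle property; Quantile regression.

## 1. INTRODUCTION

For observations $y_1,\ldots,y_n$ indexed by time or location, let $q_\tau(i)$ be the $\tau$th marginal quantile of $y_i$, where $0<\tau<1$. When each index is observed once, these quantiles have to be estimated by pooling neighbors. Sun, Wang, and Fuentes (2016), hereafter SWF, did so with the fused adaptive Lasso (FAL), which adds a weighted $L_1$ penalty on neighboring differences to the quantile loss. Their Theorem 1 says that the FAL behaves as if the nonzero differences were known.

The difficulty in such a theorem is that the quantile score is discontinuous and is evaluated at a random point of growing dimension. The usual remedy is to control the score over a whole neighborhood of the truth. In this article, we control it at finitely many points. If $p_0$ coefficients are nonzero, the fit restricted to them is attained at one of at most $(2n)^{p_0}$ vertices, and each vertex is a function of at most $p_0$ observations. Given those observations, the score is a sum of independent Bernoulli terms. The resulting inequality gives the rate when tested against the fitted values, normality when tested against the active columns, and selection when tested against the inactive columns.

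Two qualifications concern the statement being proved. First, SWF print the condition $\lambda_np_0^{3/2}/\sqrt n\to\infty$ on the tuning parameter. The theorem is false in that form (Proposition 1), and we read the limit as $0$. Second, we could not consult the supplement containing their assumptions A1–A5 and their proof. We therefore use explicit conditions of the kinds described in their main text, and cannot certify a line-by-line comparison with A1–A5.

Section 2 reviews earlier work, defines the estimator, and states the results. Section 3 discusses their scope. The conditions and all proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Background

Quantile regression (Koenker and Bassett 1978) is based on the loss $\rho_\tau(s)=s\{\tau-I(s<0)\}$. The FAL combines it with the fusion penalty of Tibshirani et al. (2005) and the adaptive weights of Zou (2006). Wu and Liu (2009) obtained oracle properties for adaptive Lasso quantile regression in fixed dimension. For increasing dimension, SWF refer to Zheng, Gallagher, and Kulasekera (2013), who built on Belloni and Chernozhukov (2011).

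The proofs in growing dimension that we know rely on uniform approximations. Welsh (1989) and He and Shao (2000) linearized the score uniformly. Belloni and Chernozhukov (2011) used contraction inequalities and chaining, and Bradic and Kolar (2017) also used chaining. Fan, Fan, and Barut (2014) obtained normality by extending the quadratic approximation of Pollard (1991), under a condition that implies $p_0=o(n^{1/8})$.

The ingredients of our proof are classical. Koenker and Bassett (1978) described the vertices and conditioned on them to find the exact density of a regression quantile. Portnoy (2012) derived sharp normal approximations from that density in fixed dimension. Fan, Xue, and Zou (2014) used the fact that the oracle fit interpolates only $p_0$ observations when bounding its subgradient. A union bound over the subsamples that can determine an estimator is the sample compression argument of Littlestone and Warmuth (1986). The final selection step is the strict dual feasibility argument, as in Wainwright (2009). Our contribution is to obtain the rate, the linearization, and the dual bound from a single inequality at the vertices.

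### 2.2 Spatial and Temporal Fused Adaptive Lasso

In time, the penalized quantities are $\theta_j=q_\tau(j)-q_\tau(j-1)$, with $q_\tau(0)=0$. In space, $\theta_j$ is the difference between $q_\tau(j)$ and an average over neighboring sites. SWF formulate their theorem for a one-to-one parameterization $q_\tau(i)=\ell_i^\top\theta$, that is, for the model

$$
y_i=\ell_i^\top\theta^*+\epsilon_i,\qquad i=1,\ldots,n. \tag{1}
$$

Here the $\ell_i\in\mathbb R^n$ are deterministic and the $\epsilon_i$ are independent with $\tau$th quantile zero. All quantities except $\tau$ may depend on $n$. Put $\mathcal A=\{j:\theta_j^*\ne0\}$, $p_0=|\mathcal A|\ge1$, and $\theta_{\min}=\min_{j\in\mathcal A}|\theta_j^*|$.

The FAL estimator $\hat\theta$ is any minimizer of

$$
Q(\theta)=\sum_{i=1}^n\rho_\tau(y_i-\ell_i^\top\theta)+\lambda_n\sum_{j=1}^n\omega_j|\theta_j|,
\qquad \omega_j=\min(|\tilde\theta_j|^{-1},\sqrt n). \tag{2}
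$$

As in Section 2.2 of SWF, $\tilde\theta$ is any initial estimator with

$$
\|\tilde\theta-\theta^*\|=O_p\big(\sqrt{p_0\log n/n}\big). \tag{3}
$$

It may be computed from the same data. The temporal FAL leaves $\theta_1$ unpenalized. In that case we set $\omega_1=0$, count the index $1$ in $\mathcal A$, and omit it from $\theta_{\min}$.

### 2.3 Asymptotic Properties

Let $\ell_{ia}$ be the subvector of $\ell_i$ indexed by $\mathcal A$, let $f_i$ be the density of $\epsilon_i$ at zero, and define

$$
\Sigma_{\mathcal A}=\frac1n\sum_i\ell_{ia}\ell_{ia}^\top,\qquad
\Sigma_1=\frac1n\sum_if_i\ell_{ia}\ell_{ia}^\top,\qquad
\Omega_n=\tau(1-\tau)\Sigma_1^{-1}\Sigma_{\mathcal A}\Sigma_1^{-1}.
$$

Conditions C1–C4 of Appendix A require, respectively, error distributions that are regular at zero, a lower bound on the eigenvalues of $\Sigma_{\mathcal A}$, design columns with bounded mean square and entries $O(n^{1/9})$, and $\theta_{\min}\ge c/p_0$.

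**Theorem 1.** *In model (1), assume C1–C4 and (3), and let*

$$
\frac{\lambda_n}{\sqrt{p_0}\log n}\to\infty,\qquad \frac{\lambda_np_0^{3/2}}{\sqrt n}\to0. \tag{4}
$$

*Then every FAL estimator has the following properties.*

1. *Consistency in selection:* $P(\hat\theta_{\mathcal A^c}=0)\to1$.
2. *Estimation consistency:* $\|\hat\theta-\theta^*\|=O_p(\sqrt{p_0/n})$.
3. *Asymptotic normality: for all deterministic nonzero $\alpha_n\in\mathbb R^{p_0}$,*
$$
\frac{\sqrt n\,\alpha_n^\top(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})}{(\alpha_n^\top\Omega_n\alpha_n)^{1/2}}\xrightarrow{d}N(0,1).
$$
*In particular, if $p_0$ is fixed and $\Sigma_{\mathcal A}$ and $\Sigma_1$ converge, then $\sqrt n(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})\xrightarrow{d}N(0,\lim\Omega_n)$.*

The last sentence is the form given by SWF. No separate growth condition on $p_0$ is needed, because the two limits in (4) imply $p_0^2\log n=o(\sqrt n)$. With $B_n=\max_{i,j}|\ell_{ij}|$, conditions C3, C4, and (4) therefore give

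$$
\frac{\lambda_n\sqrt{p_0}}{\sqrt n\,\theta_{\min}}\to0,\qquad \frac{B_n^2p_0^3\log^3n}{n}\to0. \tag{5}
$$

The proof uses C4, the bound on $B_n$, and the second limit in (4) only through (5). The theorem thus remains true with (5) in place of those three hypotheses.

### 2.4 The Tuning Parameter

The next result explains why the printed limit $\lambda_np_0^{3/2}/\sqrt n\to\infty$ cannot be kept.

**Proposition 1.** *Suppose that $\mathcal A$ contains a penalized index.*

*(a) For any design and error distributions, some deterministic sequence $\lambda_n$ satisfies both printed limits and makes all penalized coordinates of $\hat\theta$ zero with probability tending to one. Property 3 then fails.*

*(b) Assume C1, C3, and (3), with $p_0$ and $\theta^*_{\mathcal A}$ fixed and $\lambda_n$ deterministic. If properties 1 and 2 hold, then $\lambda_n=O(\sqrt n)$. Thus they cannot both hold under the printed limit.*

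## 3. DISCUSSION

The proof of Theorem 1 uses the optimality conditions of a convex program, the inequalities of Bernstein and Hoeffding, and Lindeberg's central limit theorem. It needs no covering, symmetrization, contraction, chaining, or quadratic approximation of the objective. The vertices do not depend on the weights, so data-dependent weights require no extra probabilistic argument. Uniqueness of the minimizer and general position of the design are not assumed.

Two limitations are inherited from SWF. First, differences from neighborhood averages annihilate constant vectors. The spatial parameterization therefore needs a boundary convention or a similar modification to be one-to-one. Second, (3) is a demanding hypothesis for fused designs. With standard normal errors, moving a unit jump by one time point changes the law of a single observation but moves $\theta^*$ by $\sqrt2$. No initial estimator can satisfy (3) for both signals. Theorem 1 applies when (3) holds, and does not assert that it holds for a particular initial fit.

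## APPENDIX A: CONDITIONS

The constants $0<c\le1\le C$ do not depend on $n$.

**C1.** The distribution function $F_i$ of $\epsilon_i$ is continuous, $c\le f_i\le C$, and $|F_i(s)-\tau-f_is|\le Cs^2$ for all $s$.

**C2.** The smallest eigenvalue of $\Sigma_{\mathcal A}$ is at least $c$.

**C3.** $\max_jn^{-1}\sum_i\ell_{ij}^2\le C$ and $B_n=O(n^{1/9})$.

**C4.** $\theta_{\min}\ge c/p_0$.

Condition C1 holds if the errors have densities that are uniformly Lipschitz near zero, with values at zero bounded away from $0$ and $\infty$. It is weaker than the density assumption in D.1 of Belloni and Chernozhukov (2011), and it implies $|F_i(s)-\tau|\le2C|s|$. Condition C2 is the positive definiteness in SWF's statement, taken uniformly in $n$ and only on the active block. Condition C3 holds if the entries are bounded, and more generally if $\max_jn^{-1}\sum_i|\ell_{ij}|^9=O(1)$.

For the temporal design $\ell_{ij}=I(i\ge j)$, C3 holds with $B_n=1$. If every segment determined by $\mathcal A$ has length at least $\eta n$, with $\eta>0$ fixed, then C2 holds because

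$$
v^\top\Sigma_{\mathcal A}v\ge\eta\sum_k(v_1+\cdots+v_k)^2\ge\eta\|v\|^2/4 .
$$

## APPENDIX B: PROOF OF THEOREM 1

### B.1 Notation and Vertices

Put $H=n\Sigma_1$, so that $\|H^{-1/2}\|\le1/(c\sqrt n)$. Let $Z$ have rows $z_i^\top$, where $z_i=H^{-1/2}\ell_{ia}$, and let $D=\operatorname{diag}(f_i)$. Define

$$
\zeta=c^{-1}B_n\sqrt{p_0/n},\qquad K=4p_0\log n,\qquad \psi_i=\tau-I(\epsilon_i<0).
$$

By construction and by (5),

$$
Z^\top DZ=I,\qquad \|z_i\|\le\zeta,\qquad K\zeta\sqrt{\log n}\to0. \tag{6}
$$

In particular, $\|v\|^2/C\le\|Zv\|^2\le\|v\|^2/c$ for every $v$.

We first minimize $Q$ subject to $\theta_{\mathcal A^c}=0$, using the coordinates

$$
u=H^{1/2}(\theta_{\mathcal A}-\theta^*_{\mathcal A}),\qquad t=Zu,\qquad m_i=F_i(t_i)-\tau .
$$

The residuals are $\epsilon_i-t_i$. This restricted objective is convex, coercive, and piecewise affine, with kinks on the hyperplanes $\{z_i^\top u=\epsilon_i\}$, $i\le n$, and $\{\theta_j=0\}$, $j\in\mathcal A$. A *vertex* is the intersection of $p_0$ of these hyperplanes with linearly independent normals. The normals are deterministic. Hence there are at most $(2n)^{p_0}$ vertices, each a function of a fixed set of at most $p_0$ errors.

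Through any point other than a vertex there is a line along which the objective is locally affine. Such a point cannot be an extreme point of the compact convex set of minimizers. Thus every restricted minimizer is a convex combination of optimal vertices.

Call $g\in\mathbb R^n$ a *score* at $u$ if $g_i\in\partial\rho_\tau(\epsilon_i-t_i)$ for all $i$. This means that $g_i\in[\tau-1,\tau]$, with $g_i=\tau-I(\epsilon_i<t_i)$ whenever $\epsilon_i\ne t_i$.

### B.2 An Inequality at the Vertices

We use two standard bounds (Boucheron, Lugosi, and Massart 2013, chap. 2). Bernstein's inequality states that if the $X_i$ are independent and centered, $|X_i|\le b$, and $\sum_iEX_i^2\le V$, then

$$
P\Big(\Big|\sum_iX_i\Big|>\sqrt{2KV}+Kb\Big)\le2e^{-K}.
$$

Hoeffding's inequality gives $P(|a^\top\psi|>s)\le2\exp(-2s^2/\|a\|^2)$ for fixed $a\ne0$ and $s>0$.

**Lemma 1.** *Let $\mathcal T$ be a deterministic set of at most $4n$ vectors in $\mathbb R^n$. With probability tending to one, for every vertex $u$, every score $g$ at $u$, and every $a\in\mathcal T\cup\{t\}$,*

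$$
|a^\top(\psi-g-m)|\le\Big(2K\sum_ia_i^2|m_i|\Big)^{1/2}+2K\|a\|_\infty. \tag{7}
$$

*Proof.* Fix the hyperplanes defining a vertex, and condition on the errors $\epsilon_i$, $i\in J$, that appear in them. Then $t$, $m$, and $a$ are constants. For $i\notin J$, continuity of $F_i$ gives $\epsilon_i\ne t_i$ almost surely, so

$$
\psi_i-g_i=I(\epsilon_i<t_i)-I(\epsilon_i<0).
$$

These variables are independent. Each is a Bernoulli variable up to sign, with mean $m_i$ and variance at most $|m_i|$. Apply Bernstein's inequality to $\sum_{i\notin J}a_i(\psi_i-g_i-m_i)$ with $b=\|a\|_\infty$. The indices in $J$ contribute at most $2p_0\|a\|_\infty\le K\|a\|_\infty$, whatever the score. The total failure probability is at most $2(4n+1)(2n)^{p_0}e^{-K}\to0$. ∎

### B.3 The Three Properties

Let $x_j=n^{-1/2}(\ell_{1j},\ldots,\ell_{nj})^\top$ and $v_0=H^{-1/2}\alpha_n/\|H^{-1/2}\alpha_n\|$. We apply Lemma 1 with

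$$
\mathcal V=\{v_0\}\cup\{z_i/\zeta:i\le n\}\cup\{Z^\top Dx_j:j\le n\},\qquad
\mathcal T=\{Zv:v\in\mathcal V\}\cup\{x_j:j\le n\}.
$$

By (6) and C3, uniformly over these sets, $\|v\|=O(1)$, $\|a\|=O(1)$, and $\|a\|_\infty=O(\zeta)$. A second moment calculation and Hoeffding's inequality give

$$
\|Z^\top\psi\|=O_p(\sqrt{p_0}),\qquad \max_{a\in\mathcal T}|a^\top\psi|=O_p(\sqrt{\log n}). \tag{8}
$$

By (5) and the first limit in (4), $\theta_{\min}/\sqrt{p_0\log n/n}\to\infty$. So (3) gives $\max_{j\in\mathcal A}\omega_j\le2/\theta_{\min}$ with probability tending to one. It also gives $\max_{j\notin\mathcal A}\omega_j^{-1}=O_p(\sqrt{p_0\log n/n})$. Hence

$$
\max_{j\in\mathcal A}\lambda_n\omega_j=o_p\big(\sqrt{n/p_0}\big),\qquad
\min_{j\notin\mathcal A}\frac{\lambda_n\omega_j}{\sqrt{n\log n}}\xrightarrow{p}\infty. \tag{9}
$$

Now let $u$ be an optimal vertex, corresponding to $\bar\theta$. Optimality provides a score $g$ such that

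$$
G_j:=\sum_i\ell_{ij}g_i\in\lambda_n\omega_j\,\partial|\bar\theta_j|\qquad\text{for all }j\in\mathcal A. \tag{10}
$$

By (9), $\|Z^\top g\|=\|H^{-1/2}G_{\mathcal A}\|=o_p(1)$. This bound and all those below are uniform over optimal vertices.

**Step 1: The rate.** We may assume $u\ne0$. Put $W=t^\top m=\sum_i|t_i||m_i|$. Since $\|t\|_\infty\le\zeta\|u\|$, we have $\sum_it_i^2|m_i|\le\zeta\|u\|W$. Taking $a=t$ in (7) and using $\sqrt{2xW}\le x+W/2$, we get

$$
W\le u^\top Z^\top(\psi-g)+W/2+3K\zeta\|u\|.
$$

By (6) and (8), $W/\|u\|=O_p(\sqrt{p_0})$.

For a lower bound, let $\delta=c/(2C)$ and $r=\min(\|u\|,\delta/\zeta)$. The numbers $s_i=rt_i/\|u\|$ lie between $0$ and $t_i$, and $|s_i|\le\delta$. Monotonicity of $F_i$ and C1 give $|m_i|\ge|F_i(s_i)-\tau|\ge f_i|s_i|/2$. Therefore

$$
W\ge\frac{r}{2\|u\|}\sum_if_it_i^2=\frac{r\|u\|}2 .
$$

Thus $r=O_p(\sqrt{p_0})$. Since $\zeta\sqrt{p_0}\to0$, it follows that

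$$
\|u\|=O_p(\sqrt{p_0}). \tag{11}
$$

**Step 2: Linearization.** Put

$$
U=\max_{v\in\mathcal V}|v^\top u|,\qquad R=\max_{a\in\mathcal T}|a^\top(\psi-g-Dt)|.
$$

Because $z_i/\zeta\in\mathcal V$, we have $|m_i|\le2C|t_i|\le2C\zeta U$. By C1 and (11), uniformly over $\mathcal T$,

$$
|a^\top(m-Dt)|\le C\|a\|_\infty\|t\|^2=O_p(\zeta p_0)=o_p(1).
$$

So (7) gives

$$
R\le O\big(\sqrt{K\zeta U}\big)+o_p(1). \tag{12}
$$

For $a=Zv$ with $v\in\mathcal V$, we have $a^\top Dt=v^\top u$ and $a^\top g=o_p(1)$. Hence

$$
\max_{v\in\mathcal V}|v^\top u-v^\top Z^\top\psi|\le R+o_p(1). \tag{13}
$$

By (8), (12), and $K\zeta\to0$, this yields $U\le O_p(\sqrt{\log n})+U/2$. Therefore $U=O_p(\sqrt{\log n})$, and then $R=o_p(1)$ by (6) and (12).

**Step 3: Selection.** Take $a=x_j$. Since $x_j^\top Dt=(Z^\top Dx_j)^\top u$ and $Z^\top Dx_j\in\mathcal V$,

$$
n^{-1/2}\max_j|G_j|=\max_j|x_j^\top g|\le\max_j|x_j^\top\psi|+U+R=O_p(\sqrt{\log n}).
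$$

By (9), with probability tending to one, $|G_j|<\lambda_n\omega_j$ for all $j\notin\mathcal A$. The subgradient inequality and (10) give, for every $\theta\in\mathbb R^n$,

$$
Q(\theta)\ge Q(\bar\theta)+\sum_{j\notin\mathcal A}(\lambda_n\omega_j-|G_j|)|\theta_j|.
$$

On this event the minimizers of $Q$ are exactly the restricted minimizers, which proves property 1.

The bounds (11) and (13) pass to convex combinations of optimal vertices, and hence to $\hat u=H^{1/2}(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})$. Property 2 follows from (11) and $\|H^{-1/2}\|\le1/(c\sqrt n)$.

**Step 4: Normality.** By (13),

$$
v_0^\top\hat u=\sum_i(z_i^\top v_0)\psi_i+o_p(1).
$$

The summands are independent, centered, and bounded by $\zeta\to0$. Their total variance $\sigma_n^2=\tau(1-\tau)\|Zv_0\|^2$ is at least $\tau(1-\tau)/C$. Lindeberg's theorem gives $v_0^\top\hat u/\sigma_n\xrightarrow{d}N(0,1)$. This is property 3, because

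$$
\alpha_n^\top(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})=\|H^{-1/2}\alpha_n\|\,v_0^\top\hat u,\qquad
n\|H^{-1/2}\alpha_n\|^2\sigma_n^2=\alpha_n^\top\Omega_n\alpha_n .
$$

The statement for fixed $p_0$ follows by the Cramér–Wold device. ∎

## APPENDIX C: PROOF OF PROPOSITION 1

(a) The loss in (2) is Lipschitz in $\theta_j$ with constant $\sum_i|\ell_{ij}|$. Hence $\hat\theta_j=0$ whenever $\lambda_n\omega_j>\sum_i|\ell_{ij}|$. The weights of penalized coordinates are positive. For each $n$ we can therefore choose $\lambda_n\ge n$ so large that this inequality holds for all of them with probability at least $1-1/n$. Both printed limits hold, and a penalized active coordinate of $\hat\theta$ is asymptotically degenerate.

(b) Fix a penalized $j\in\mathcal A$. By (3), $\omega_j\to1/|\theta_j^*|$ in probability. By property 2, $\hat\theta_j\ne0$ with probability tending to one. Optimality then gives $\lambda_n\omega_j=|\sum_i\ell_{ij}g_i|$ for some $g_i\in\partial\rho_\tau(y_i-\ell_i^\top\hat\theta)$. On the event that also $\hat\theta_{\mathcal A^c}=0$ and $\|\hat\theta-\theta^*\|\le M/\sqrt n$,

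$$
\lambda_n\omega_j\le\Big|\sum_i\ell_{ij}\psi_i\Big|+\sum_i|\ell_{ij}|\,I\big(|\epsilon_i|\le M\|\ell_{ia}\|/\sqrt n\big).
$$

For fixed $M$, the right side has expectation $O(\sqrt n)$ by C1, C3, and the Cauchy–Schwarz inequality. By properties 1 and 2, the event has probability at least $1/2$ for a sufficiently large fixed $M$ and all large $n$. Markov's inequality gives $\lambda_n=O(\sqrt n)$. ∎
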